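# Obstructions to Slow Transfer between Stabilizing Lipschitz Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a discrete-time feedback system can be moved arbitrarily slowly from one stabilizing loop function to another while its fading-memory gain stays bounded. All frozen-time loop functions are assumed Lipschitz in a fading-memory norm, and their memory may be infinite. For linear and for positively homogeneous loops the answer is yes. For non-linear loops with one or two channels it is no. We construct a continuum of deadbeat loops such that every transfer between two of them at variation rate $\delta$ has gain at least a constant times $1/\delta$. For transfers to the zero loop this order is exact, whereas a single jump has a fixed finite gain. For any number of channels there are infinitely many such loops, provided the frozen-time loop functions must also have homogeneous limits at small and large amplitudes. The obstruction is a homotopy invariant of the response to periodic signals.

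## I. Introduction

A time-varying feedback loop can be studied through its frozen-time snapshots. When these stay near one nominal model, the small-gain theorem [1] applies. When they travel far, the usual remedy is to make them travel slowly. Desoer [2] justified this for stable matrices, and Zames and Wang [3] for linear operators with memory. Sung, Patil and Safonov [4] considered non-linear loops, and also admitted destabilizing snapshots and infrequent large jumps, as occur in controller switching.

In these works the variation is given. A designer who replaces one controller by another can choose it, and may hope to avoid the jump by taking a long, slow route. For linear controllers, Stilwell and Rugh [5] constructed stability-preserving interpolations. Obstructions are known for static output feedback [6] and for rational scalar plants in the graph topology [7]. For non-linear vector fields the corresponding question goes back to Conley, and recent answers are positive. Jongeneel and Schwan [8] and Jongeneel [9] constructed stability-preserving homotopies. Kvalheim [10] proved that the smooth globally asymptotically stable vector fields on $\mathbb R^n$, $n\ne4,5$, form a path-connected space in the compact-open topology. That topology does not control the variation rate of [3], [4].

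Our aim is to decide whether a large variation between stabilizing loops can always be replaced by a slow one. We allow all intermediate snapshots that are Lipschitz in the fading-memory norm. The replacement can fail already for a scalar deadbeat loop with a memory of five samples: the slower the transfer, the larger its fading-memory gain must be, whatever the route. The same holds with two channels. With more channels we prove it for snapshots having homogeneous limits at small and large amplitudes, as dead zones and saturations do. The invariants we use are akin to those of one-parameter fixed point theory [11]. The main step is to realize them by stable loops.

Sections II and III give the definitions and the problem. Section IV contains the results, and Section V compares them with earlier work. Section VI treats controller transfer for a fixed plant, Section VII gives an example, and Section VIII concludes. The longer proofs are in the appendices.

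## II. Preliminaries

Fix $\sigma>1$ and a number of channels $m\ge1$. The Euclidean norm is written $|\cdot|$.

**Definition 1** (*Signals and Gains*). A signal is a map $x:\mathbb Z\to\mathbb R^m$ that vanishes for all sufficiently negative times. For $\lambda>1$ put
$$\|x\|_{\lambda,t}=\sup_{k\ge0}\lambda^{-k}|x(t-k)|.$$
The gain $\|H\|_\lambda$ of a system $H$ is the least $L\le\infty$ such that $|(Hw)(t)|\le L\|w\|_{\lambda,t}$ for all $w$ and $t$. □

This is the fading-memory $\ell_\infty$ norm of [4], and $\|H\|_\lambda$ is non-decreasing in $\lambda$. Since $\lambda^t\|w\|_{\lambda,t}$ is non-decreasing in $t$, a bound on $|x(t)|$ by a positive combination of such semi-norms, valid for all $t$, also bounds $\|x\|_{\lambda,t}$.

**Definition 2** (*Snapshots*). A history is a bounded sequence $\xi=(\xi_0,\xi_1,\dots)$ in $\mathbb R^m$, with $\|\xi\|_\lambda=\sup_k\lambda^{-k}|\xi_k|$. We write $x^t=(x(t),x(t-1),\dots)$. A snapshot is a map $g$ from histories to $\mathbb R^m$ with $g(0)=0$ and
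$$|g(\xi)-g(\eta)|\le\Lambda\|\xi-\eta\|_\sigma$$
for some $\Lambda<\infty$ depending on $g$. We put $\|g\|_\lambda=\sup_{\xi\neq0}|g(\xi)|/\|\xi\|_\lambda$ and use three linear spaces:

- $\mathcal L_m$ consists of all snapshots.
- $\mathcal R_m$ consists of those for which the limits $g^0(\xi)=\lim_{b\downarrow0}g(b\xi)/b$ and $g^\infty(\xi)=\lim_{b\to\infty}g(b\xi)/b$ exist for each $\xi$.
- $\mathcal H_m$ consists of those with $g(b\xi)=bg(\xi)$ for all $b>0$. □

**Remark 1.** The Lipschitz condition is a quantitative form of fading memory [12]. The space $\mathcal R_m$ contains all series and parallel connections of dead zones, saturations and linear filters whose impulse responses are summable with weight $\sigma^k$. □

**Definition 3** (*Feedback System*). A sequence of snapshots $(g_t)$ defines the system $\Sigma:w\mapsto x$ by
$$x(t)=w(t)+g_t(x^{t-1}).\tag{1}$$
Its *rate* is $\sup_t\|g_t-g_{t-1}\|_\sigma$. If $g_t\equiv g$ we write $S_g$ for $\Sigma$. The snapshot $g$ is *stabilizing* if $\|S_g\|_\lambda<\infty$ for some $\lambda>1$. □

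Equation (1) is the system of [4] with the identity as input operator.

**Definition 4** (*Linked Snapshots*). Two snapshots in a linear subspace $\mathcal C\subset\mathcal L_m$ are *linked in* $\mathcal C$ if they are joined by a polygonal path in $\mathcal C$ all of whose points are stabilizing. □

We use two standard topological facts [14, Ch. 4], [15, Ch. V].

**(T1)** $\pi_3(S^2)\cong\pi_3(S^3)\cong\mathbb Z$, and $\pi_n(S^{n-1})\cong\mathbb Z/2$ for $n\ge4$. Every class has a Lipschitz representative.

**(T2)** Let $Y$ be simply connected. Two maps of an oriented $n$-ball into $Y$ that agree on its boundary glue to a map of $S^n$. The class of this map in $\pi_n(Y)$ is their *difference element*. Let $\mathcal M^*$ be the space of based maps $S^{n-1}\to Y$, and let $\iota\in\mathcal M^*$. A loop at $\iota$, viewed as a map on $S^{n-1}\times[0,1]$, agrees with the constant loop outside an open $n$-cell. Their difference element defines an isomorphism $\pi_1(\mathcal M^*,\iota)\to\pi_n(Y)$. If the two loops differ only on finitely many disjoint balls in that cell, it is the sum of the difference elements on those balls.

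## III. Problem Formulation

Let $\mathcal C\subset\mathcal L_m$ be a linear subspace, and let $f,h\in\mathcal C$ be stabilizing. A *transfer* from $f$ to $h$ in $\mathcal C$ is a sequence $g_t\in\mathcal C$ that converges in $\|\cdot\|_\sigma$ to $f$ as $t\to-\infty$ and to $h$ as $t\to\infty$. Its snapshots need not be stabilizing, and its length is not limited.

**Problem 1.** Let $\Gamma_\lambda(\delta)$ be the infimum of $\|\Sigma\|_\lambda$ over all transfers from $f$ to $h$ in $\mathcal C$ with rate at most $\delta$. Is there always a $\lambda>1$ for which $\Gamma_\lambda(\delta)$ stays bounded as $\delta\downarrow0$? If not, how fast does it grow? □

**Remark 2.** The problem concerns $\lambda>1$, and no lower bound on the unweighted $\ell_\infty$ gain is claimed. Unlike [4], we exclude discontinuous snapshots. Such a snapshot can read a clock from its history and so hide abrupt switching inside itself. □

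## IV. Main Results

We first reduce Problem 1 to a question of connectedness. The next two lemmas are versions of the small-gain argument [1] and the freezing argument [3], [4].

**Lemma 1.** Let $1<\lambda\le\sigma$, $\|S_g\|_\lambda\le L$ and $\kappa=\lambda L\|h-g\|_\lambda<1$. Then every snapshot on the segment from $g$ to $h$ has closed-loop $\lambda$-gain at most $L/(1-\kappa)$. Consequently, a polygonal path of stabilizing snapshots admits a common $\lambda>1$ and a common gain bound.

**Lemma 2.** Let $1<\nu<\lambda$, $\nu\le\sigma$ and $\mu=\nu/(e\ln(\lambda/\nu))$. Let $(g_t)$ have rate at most $\delta$.

(i) If $\|S_{g_t}\|_\lambda\le L$ for all $t$ and $L\mu\delta\le1/2$, then $\|\Sigma\|_\nu\le2L$.

(ii) For every $\tau$ we have $1/\|\Sigma\|_\lambda\le1/\|S_{g_\tau}\|_\nu+\mu\delta$.

*Proof of Lemmas 1 and 2:* See Appendix A. ■

**Theorem 1.** Let $f,h\in\mathcal C$ be stabilizing.

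(a) If they are linked in $\mathcal C$, then $\sup_{\delta>0}\Gamma_\lambda(\delta)<\infty$ for some $\lambda>1$.

(b) If they are not, then every transfer in $\mathcal C$ with rate at most $\delta$ has a time $\tau$ such that, for all $\lambda>1$,
$$\|S_{g_\tau}\|_\lambda\ge\frac1\delta,\qquad \|\Sigma\|_\lambda\ge\frac{e\ln\lambda}{1+e\ln\lambda}\cdot\frac1\delta.\tag{2}$$

*Proof:* For (a), traverse the path in small steps and apply Lemmas 1 and 2(i).

For (b), suppose that each $t$ has a $\lambda_t>1$ with $\delta\|S_{g_t}\|_{\lambda_t}<1$. After decreasing $\lambda_t$, Lemma 1 shows that the segment from $g_t$ to $g_{t+1}$ is stabilizing. For large $t$, so are the segments from $f$ to $g_{-t}$ and from $h$ to $g_t$. Then $f$ and $h$ are linked, a contradiction. This proves the first inequality. The second follows from Lemma 2(ii) as $\nu\downarrow1$. ■

For homogeneous loops, classical exponential weighting [13] provides a path. Put
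$$g^{[r]}(\xi)=g(r\xi_0,r^2\xi_1,r^3\xi_2,\dots),\qquad0\le r\le1.$$

**Lemma 3.** If $g\in\mathcal H_m$, then $\|S_{g^{[r]}}\|_\lambda\le\|S_g\|_\lambda$. For $\lambda<\sigma$, the map $r\mapsto g^{[r]}$ is Lipschitz in $\|\cdot\|_\lambda$.

*Proof:* The bound is trivial for $r=0$. Let $r>0$ and $x=S_{g^{[r]}}w$. By homogeneity, $r^{-t}x(t)$ is the response of $S_g$ to $r^{-t}w(t)$. Hence
$$|x(t)|\le\|S_g\|_\lambda\sup_k(r/\lambda)^k|w(t-k)|.$$
Also, $\|g^{[r]}-g^{[r']}\|_\lambda\le\Lambda|r-r'|\sup_k(k+1)(\lambda/\sigma)^k$. ■

**Theorem 2.** Any two stabilizing snapshots in $\mathcal H_m$ are linked in $\mathcal H_m$. The same holds in the space of linear snapshots.

*Proof:* By Lemmas 1 and 3, a fine polygon with vertices $g^{[r]}$ links $g$ to $0$. ■

We now construct loops for which no path exists. Fix a period $p\ge2$, put $n=mp$, and write $v=(v_1,\dots,v_p)\in\mathbb R^n$ with $v_j\in\mathbb R^m$. For a sign $\varsigma$ let
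$$Q=\varsigma[2,3]\times[2,3]^{n-1},\qquad B=\varsigma[0,4]\times[0,4]^{n-1}.$$
Thus $Q$ lies in the interior of $B$, and $\partial B$ is a topological sphere through $0$. Let $a$ be the centre of $Q$.

**Definition 5** (*Cells*). A cell consists of pairwise disjoint compact sets $I_1,\dots,I_p\subset\mathbb R^m$ with $K=I_1\times\dots\times I_p\subset Q$, and a Lipschitz map $\Phi:\mathbb R^n\to\partial B$ that vanishes outside the interior of $K$. We use three types, which exist by (T1).

- *Type I:* $m=1$, $p=3$, $\varsigma=-1$. The $I_j$ are intervals, and $\Phi|_K$ generates $\pi_3(\partial B,0)\cong\mathbb Z$.
- *Type II:* $m=2$, $p=2$, $\varsigma=1$. With $a_0=(\frac52,\frac52)$, the set $I_1$ is the annulus $\frac14\le|v_1-a_0|\le\frac12$ and $I_2$ is the disk $|v_2-a_0|\le\frac18$. On $K$ we put $\Phi(v)=\Psi(|v_1-a_0|,v_2)$. Here $\Psi$ is defined on the solid cylinder $[\frac14,\frac12]\times I_2$, vanishes on its boundary, and generates $\pi_3(\partial B,0)\cong\mathbb Z$.
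- *Type III:* $m\ge1$, $p\ge5$ odd, $\varsigma=1$. The $I_j$ are cubes, and $\Phi|_K$ generates $\pi_n(\partial B,0)\cong\mathbb Z/2$. □

Given a cell and a set $E\subset\mathbb Z$, place a copy of the cell at each amplitude $4^k$, $k\in E$:
$$\Phi_E(v)=\sum_{k\in E}4^k\Phi(4^{-k}v).$$
The summands have disjoint supports and a common Lipschitz constant, so $\Phi_E$ is Lipschitz. Writing $\Phi_{E,j}$ for its $j$th $\mathbb R^m$-component, define $g_E\in\mathcal L_m$ by
$$g_E(x^{t-1})=\sum_{j=1}^p\Phi_{E,j}\big(x(t-j-p+1),\dots,x(t-j)\big).\tag{3}$$
This loop waits for a block of $p$ samples in some $4^kK$ and answers with one block in $4^k\partial B$. Its memory is $2p-1$ samples.

**Lemma 4.** For every cell and every $E$, we have $\|g_E\|_\lambda\le2\lambda^{p-1}$, and $x=S_{g_E}w$ satisfies
$$|x(t)-w(t)|\le4\sqrt m\max_{1\le i\le2p-1}|w(t-i)|.\tag{4}$$
In particular the closed loop is deadbeat, and $\|S_{g_E}\|_\lambda\le1+4\sqrt m\,\lambda^{2p-1}$.

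To tell these loops apart we test them on periodic sequences. Let $x_v$ be the $p$-periodic sequence with $x_v(j)=v_j$. Define the *periodic return difference* $R_g:\mathbb R^n\to\mathbb R^n$ by
$$R_g(v)_j=v_j-g(x_v^{j-1}).$$
It commutes with the cyclic shift $J$ of $(v_1,\dots,v_p)$. Hence it preserves the subspace $\Delta$ of constant sequences.

**Lemma 5.** If $\|S_g\|_\lambda\le L$ for some $\lambda>1$, then $\max_j|v_j|\le L\max_j|R_g(v)_j|$ for all $v$.

*Proof of Lemmas 4 and 5:* See Appendix B. ■

Put $Y=\mathbb R^n\setminus\{0\}$. For types I and III let $D=\partial[-1,1]^n$ and $D_0=\{(1,\dots,1)\}$. For type II consider the three-dimensional half-spaces
$$C_\varphi=\{v:\ v_1-v_2\in[0,\infty)(\cos\varphi,\sin\varphi)\},$$
and let $D$ be the disk $C_0\cap\partial[-1,1]^4$, with boundary circle $D_0=D\cap\Delta$.

Let $\mathcal M$ be the space of continuous maps $D\to Y$. For types I and II we also require them to send $D_0$ into $\Delta$. The inclusion $\iota$ is the base point. By Lemma 5, every stabilizing $g$ defines a curve in $\mathcal M$, parametrized by logarithmic amplitude:
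$$\gamma_g(s)(u)=4^{-s}R_g(4^su),\qquad s\in\mathbb R,\ u\in D.$$

By (3), $R_{g_E}(v)=v-\Phi_E(v)$ on $4^kK$, and $R_{g_E}$ is the identity outside the sets $4^kJ^iK$ with $k\in E$. Hence $\gamma_{g_E}(k)=\iota$ at every integer $k$. On $[k,k+1]$ the curve is constant if $k\notin E$. If $k\in E$ it traces a loop $c$ that does not depend on $k$ or $E$.

**Lemma 6.** For types I and II there is a homomorphism $d:\pi_1(\mathcal M,\iota)\to\mathbb Z$ with $d(c)\ne0$. For type III the loop $c$ is not null-homotopic.

*Proof:* See Appendix C. ■

The next lemma says that a stabilizing path can move only a bounded number of cells across any amplitude level.

**Lemma 7.** Consider a cell of type I or II. Let $f$ and $h$ be linked in $\mathcal L_m$, with $R_f=R_{g_E}$ and $R_h=R_{g_{E'}}$. Then
$$\sup_{k\ge1}\big|\#(E\cap[0,k))-\#(E'\cap[0,k))\big|<\infty.$$

*Proof:* Let $g_\theta$, $0\le\theta\le1$, be the polygonal path. For each integer $k$, the map $\beta_k(\theta)=\gamma_{g_\theta}(k)$ is a loop at $\iota$. The map $(s,\theta)\mapsto\gamma_{g_\theta}(s)$ on the rectangle $[0,k]\times[0,1]$ gives
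$$\big(\#(E\cap[0,k))-\#(E'\cap[0,k))\big)\,d(c)=d(\beta_0)-d(\beta_k).\tag{5}$$

The path has finitely many vertices, and the rescaling $g\mapsto4^{-k}g(4^k\cdot)$ preserves Lipschitz constants. So the $\beta_k$, as maps on $D\times[0,1]$, are uniformly bounded and uniformly Lipschitz. By Lemmas 1 and 5 they are also uniformly bounded away from zero. Two of them that are uniformly close enough are therefore homotopic in $\mathcal M$ along straight lines. By the Arzelà–Ascoli theorem they fall into finitely many homotopy classes. Thus the right side of (5) is bounded, and $d(c)\ne0$. ■

The negative answer to Problem 1 follows.

**Theorem 3.** Let $m=1$ or $m=2$. There are stabilizing snapshots $f_\alpha$, $0\le\alpha\le1$, with $f_0=0$, no two of which are linked in $\mathcal L_m$. Each has a memory of at most five samples and a deadbeat closed loop. Every transfer in $\mathcal L_m$ between two of them obeys (2).

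*Proof:* Take a cell of type I or II, and put $f_\alpha=g_{E_\alpha}$ with
$$E_\alpha=\{k\in\mathbb Z:\lfloor(k+1)\alpha\rfloor>\lfloor k\alpha\rfloor\}.$$
Then $\#(E_\alpha\cap[0,k))=\lfloor k\alpha\rfloor$. Apply Lemmas 4 and 7 and Theorem 1. ■

In $\mathcal R_m$ a single cell suffices, for any number of channels.

**Theorem 4.** Let $m\ge1$. For odd $p\ge5$, let $h_p=g_{\{0\}}$ be built from a cell of type III with period $p$. Each $h_p$ is bounded, vanishes near the origin, and has a deadbeat closed loop. No two of $0,h_5,h_7,\dots$ are linked in $\mathcal R_m$. Every transfer in $\mathcal R_m$ between two of them obeys (2).

*Proof:* See Appendix D. ■

The order $1/\delta$ in Theorem 1 cannot be improved.

**Theorem 5.** Let $1<\lambda\le\sigma$. Consider transfers to $0$, either from $f_\alpha$ with $\alpha>0$ in $\mathcal L_m$ ($m=1,2$), or from $h_p$ in $\mathcal R_m$ ($m\ge1$). There is a constant $A=A(m,p,\sigma)$ such that
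$$\frac{e\ln\lambda}{1+e\ln\lambda}\cdot\frac1\delta\le\Gamma_\lambda(\delta)\le\frac A\delta,\qquad0<\delta\le1.$$

*Proof:* See Appendix E. ■

## V. Comparison with [3], [4] and [10]

The slow-variation conditions of [3] and [4] ask that the product of the rate and the largest frozen closed-loop gain be small. For linear loops, Theorem 2 shows that a designer can always make this product as small as desired. Between unlinked loops, (2) gives
$$\delta\,\sup_t\|S_{g_t}\|_\lambda\ge1$$
on every route in the class considered, so slowing down does not help.

Equivalently, a transfer between unlinked loops with $\|\Sigma\|_\lambda\le\Gamma$ must contain a single step of size at least $e\ln\lambda/((1+e\ln\lambda)\Gamma)$. Its $N$-width average variation rate, the largest mean of $N$ consecutive step sizes [4], is at least $1/N$ times that amount. A single jump from $g$ to $0$ has average rate $\|g\|_\sigma/N$ and gain at most $\|S_g\|_\lambda$. For such pairs, the infrequent large variations admitted in [4] cannot be dispensed with.

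The difference from the connectedness results [8]–[10] is visible in the snapshots $b\,h_p(\cdot/b)$. They all have the same closed-loop gain, and they tend to zero uniformly as $b\downarrow0$. Their norm $\|\cdot\|_\sigma$, however, stays constant. This path reaches zero in the compact-open topology but makes no progress in the norm that measures variation.

## VI. Application to Controller Transfer

The obstruction persists when a plant is fixed and only the controller varies. Let $z$ denote the unit delay, and consider a scalar plant
$$P(z)=\sum_{j\ge1}b_jz^j,\qquad\|P\|=\sum_{j\ge1}\sigma^{j-1}|b_j|<\infty.$$
The closed loop $\Sigma$ is $x=w+Pu$ with $u(t)=q_t(x^t)$ and $q_t\in\mathcal L_1$. A *schedule* from $q$ to $q'$ is a sequence $(q_t)$ that equals $q$ at all sufficiently early times and $q'$ at all sufficiently late times.

**Corollary 1.** Suppose that $P$ has no zero on the unit circle. Then there are stabilizing finite-memory controllers $q^\alpha\in\mathcal L_1$, $0\le\alpha\le1$, with $q^0=0$ and the following property. Every schedule between two of them with $\sup_t\|q_t-q_{t-1}\|_\sigma\le\delta$ satisfies
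$$\|\Sigma\|_\lambda\ge\frac{e\ln\lambda}{1+e\ln\lambda}\cdot\frac1{\|P\|\delta}\qquad\text{for all }\lambda>1.$$

*Proof:* See Appendix F. ■

## VII. Example

We give an explicit cell of type I. Let $K$ be the cube with centre $v^*=(-\frac52,\frac94,\frac{11}4)$ and side $\frac14$, and put $\omega=8(v-v^*)$. If $|\omega|\le1$, rotate the vector $-a$ about the axis $\omega$ through the angle $2\pi|\omega|$. Otherwise leave it unchanged. Let $\Phi(v)$ be the point where the ray from $a$ in the resulting direction meets $\partial B$. This is the quaternion form of the Hopf map, so it generates $\pi_3(\partial B,0)$.

Take $g=g_{\mathbb Z}$ and $\sigma=\lambda=1.2$. Switching this loop off in one step gives
$$\|\Sigma\|_\lambda\le1+4\cdot1.2^5<11.$$
By Theorem 3, switching it off at rate $10^{-3}$ gives $\|\Sigma\|_\lambda>331$ along every route in $\mathcal L_1$.

On the obvious route $\theta g$, $0\le\theta\le1$, the failure is easy to locate. If $v\ne\theta\Phi(v)$ for all $v\in K$ and all $\theta$, the difference element on $K$ computed in Appendix C would vanish. Hence some $\theta g$ sustains an unforced oscillation of period three. Since $v/\theta\in\partial B$ and $v_3$ has the largest modulus, this occurs at $\theta=v_3/4\in[\frac{21}{32},\frac{23}{32}]$.

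## VIII. Conclusion

Among Lipschitz fading-memory loops, a transfer between stabilizing loop functions either can be slowed down at bounded fading-memory gain, or costs a gain of order at least $1/\delta$. Linear and homogeneous loops always fall in the first case. The second case occurs, with exactly that order, in $\mathcal L_1$, in $\mathcal L_2$ and in every $\mathcal R_m$.

We have not decided whether it occurs in $\mathcal L_m$ for $m\ge3$. The invariant of a type III cell has order two, so the counting argument of Lemma 7 gives no information there.

## Appendix A: Proof of Lemmas 1 and 2

For Lemma 1, let $x=S_hw$. Then $x$ is the response of $S_g$ to $w(t)+(h-g)(x^{t-1})$. Since $\|x\|_{\lambda,t-1}\le\lambda\|x\|_{\lambda,t}$,
$$\|x\|_{\lambda,t}\le L\|w\|_{\lambda,t}+\kappa\|x\|_{\lambda,t}.$$
The same estimate holds at every point of the segment. The last assertion follows by compactness, because $\|h-g\|_\lambda\le\|h-g\|_\sigma$.

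For Lemma 2, take any signal $x$ and put
$$w(t)=x(t)-g_t(x^{t-1}),\qquad w_\tau(t)=x(t)-g_\tau(x^{t-1}).$$
Then $|(w-w_\tau)(\tau-k)|\le k\delta\nu^{k+1}\|x\|_{\nu,\tau}$. Since $k(\nu/\lambda)^k\le1/(e\ln(\lambda/\nu))$, we obtain
$$\|w-w_\tau\|_{\lambda,\tau}\le\mu\delta\|x\|_{\nu,\tau}.\tag{6}$$
Under the assumptions of (i), this gives $|x(\tau)|\le L\|w\|_{\nu,\tau}+\frac12\|x\|_{\nu,\tau}$ for every $\tau$, which proves (i).

For (ii) we may assume $\|\Sigma\|_\lambda<\infty$. By (6),
$$|x(t)|\le\|\Sigma\|_\lambda\big(\|w_\tau\|_{\nu,t}+\mu\delta\|x\|_{\nu,t}\big)$$
holds at $t=\tau$. The signal $x$ is arbitrary and the map $x\mapsto w_\tau$ is time-invariant, so it holds at every $t$. Hence $(1/\|\Sigma\|_\lambda-\mu\delta)\|x\|_{\nu,t}\le\|w_\tau\|_{\nu,t}$, which proves (ii). ■

## Appendix B: Proof of Lemmas 4 and 5

For Lemma 4, put $y(t)=g_E(x^{t-1})$. Call $s$ a *trigger of level* $k\in E$ if
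$$(x(s-p+1),\dots,x(s))\in4^kK.$$
The sets $4^kI_j$ are pairwise disjoint, so distinct triggers are at least $p$ steps apart. By (3), after a trigger $s$ of level $k$ the block $(y(s+1),\dots,y(s+p))$ lies in $4^k\partial B$. At all other times $y=0$.

Each of these outputs has norm at most $4^{k+1}\sqrt m$, while $|x(s)|\ge2\cdot4^k\sqrt m$. This gives the bound on $\|g_E\|_\lambda$.

Let $s$ be a trigger of level $k$. Some scalar entry of $(y(s-p+1),\dots,y(s))$ belongs to
$$Z=\{0\}\cup\{\pm4^l:l\in\mathbb Z\}.$$
Indeed, if $s-p$ is a trigger, this block lies in some $4^l\partial B$. Otherwise $y(s)=0$. The corresponding entry of $x$ has modulus in $[2\cdot4^k,3\cdot4^k]$, so its distance from $Z$ is at least $4^k$. As $w=x-y$, it follows that
$$\max_{0\le i<p}|w(s-i)|\ge4^k.\tag{7}$$
Together with the bound on the outputs that follow $s$, this proves (4).

For Lemma 5, choose $\tau$ with $|x_v(\tau)|=\max_j|v_j|$. Let $x$ equal $x_v$ from time $\tau-N$ on and vanish earlier. Its input $w$ vanishes before $\tau-N$, and for $0\le k\le N$,
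$$|w(\tau-k)|\le\max_j|R_g(v)_j|+\Lambda\sigma^{k-N}\max_j|v_j|.$$
Now use $|x(\tau)|\le L\|w\|_{\lambda,\tau}$ and $\lambda^{-k}\sigma^{k-N}\le\min(\lambda,\sigma)^{-N}$, and let $N\to\infty$. ■

## Appendix C: Proof of Lemma 6

Write $R=R_{g_{\{0\}}}$, and identify $(u,s)\in D\times[0,1]$ with $v=4^su$. Up to a common positive factor, which does not affect difference elements, $c$ is the map $R$ and the constant loop is the identity. They differ only on the disjoint sets $J^iK$, $0\le i<p$. These sets miss $\Delta$ and the two ends of the shell. For all three types, $J$ is an even permutation of coordinates, so $J\in SO(n)$.

*Types I and III.* On $K$ the two maps are $v-\Phi(v)$ and $v$. Put $v_\theta=(1-\theta)v+\theta a\in Q$. The maps
$$v\mapsto v_\theta-\Phi(v),\qquad v\mapsto v_\theta\tag{8}$$
agree on $\partial K$. They never vanish, because $Q\cap\partial B=\emptyset$. At $\theta=1$ they are $a-\Phi$ and the constant $a$. Since $y\mapsto a-y$ is a homotopy equivalence $\partial B\to Y$, the difference element on $K$ is a generator $\eta$ of $\pi_n(Y)$.

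The map $R$ commutes with $J$. Moreover, $J$ preserves orientation and is homotopic to the identity of $Y$. So each $J^iK$ contributes the same element $\eta$. Let $\mathcal M^*\subset\mathcal M$ consist of the maps fixing $(1,\dots,1)$. By (T2), the class of $c$ in $\pi_1(\mathcal M^*,\iota)\cong\pi_n(Y)$ is $p\eta$.

For type I, a map in $\mathcal M$ sends $(1,1,1)$ to a non-zero multiple of itself. Dividing by that multiple retracts $\mathcal M$ onto $\mathcal M^*$. This yields $d$, with $d(c)=\pm3$.

For type III, $p\eta\ne0$ because $p$ is odd. Evaluation at $(1,\dots,1)$ is a fibration $\mathcal M\to Y$ with fibre $\mathcal M^*$. Since $n\ge5$, we have $\pi_2(Y)=0$. Hence $\pi_1(\mathcal M^*,\iota)$ injects into $\pi_1(\mathcal M,\iota)$, and $c$ is not null-homotopic.

*Type II.* A loop at $\iota$ maps the 3-ball $D\times[0,1]$ into $Y$, and maps its boundary into the contractible set $C_0\setminus\{0\}$. Let $d$ be the image of the fundamental class in
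$$H_3(Y,C_0\setminus\{0\})\cong H_3(Y)\cong\pi_3(Y)\cong\mathbb Z.$$
This is invariant under homotopy, additive under concatenation, and zero on the constant loop. By additivity of degree, $d(c)$ is the sum of the difference elements on $K\cap C_0$ and $JK\cap C_0$.

Orient each $C_\varphi$ by the coordinates $(v_1+v_2,|v_1-v_2|)$. A ray from a point of $I_2$ crosses $I_1$ in one segment, along which the distance to $a_0$ increases strictly. So $v\mapsto(|v_1-a_0|,v_2)$ maps $K\cap C_\varphi$ homeomorphically onto the cylinder of Definition 5. By (8), the difference element on $K\cap C_\varphi$ is $\pm1$. The inverse homeomorphisms depend continuously on $\varphi$, so the sign does not depend on $\varphi$.

Finally, $J$ maps $K\cap C_\pi$ onto $JK\cap C_0$ and preserves the chosen coordinates. It commutes with $R$ and lies in $SO(4)$. The two contributions are therefore equal, and $d(c)=\pm2$. ■

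## Appendix D: Proof of Theorem 4

The stated properties of $h_p$ follow from (3) and (4). They imply that $h_p\in\mathcal R_m$, with both limits equal to zero.

Fix $p$, and let $h$ be $0$ or $h_{p'}$ with $p'>p$. A trigger of $h_{p'}$ needs $p'$ distinct values, so $h$ vanishes on $p$-periodic histories. With all objects formed for period $p$, we thus have $\gamma_h\equiv\iota$, while $\gamma_{h_p}$ traces $c$ once.

Suppose that a polygonal path $g_\theta$, $0\le\theta\le1$, links $h_p$ to $h$ in $\mathcal R_m$. By Lemma 1, $\|S_{g_\theta}\|_\lambda\le L$ for a common $L$ and some $1<\lambda<\sigma$. Each rescaled snapshot $g_\theta(b\,\cdot)/b$ satisfies the same bound and has the same Lipschitz constant as $g_\theta$. For a given signal $x$ and a given time, the gain inequality involves only finitely many values of the snapshot. It therefore passes to the limits $b\downarrow0$ and $b\to\infty$. So $g_\theta^0$ and $g_\theta^\infty$ are polygonal paths of stabilizing snapshots in $\mathcal H_m$, beginning and ending at $0$.

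The maps $(u,\theta)\mapsto\gamma_{g_\theta}(s)(u)$ are uniformly Lipschitz and converge pointwise as $s\to\pm\infty$. Hence they converge uniformly. By Lemma 5, the map $(s,\theta)\mapsto\gamma_{g_\theta}(s)$ extends continuously to
$$[-\infty,\infty]\times[0,1]\longrightarrow\mathcal M.$$
Its two new sides are the loops $\theta\mapsto R_{g^0_\theta}|_D$ and $\theta\mapsto R_{g^\infty_\theta}|_D$.

Replace $g_\theta^0$ by $(g_\theta^0)^{[r]}$ and decrease $r$ from $1$ to $0$. By Lemmas 3 and 5, this contracts the first loop in $\mathcal M$ with its base point fixed. The second loop contracts in the same way. The remaining two sides of the rectangle are $c$ and the constant loop. So $c$ is null-homotopic, contrary to Lemma 6. Theorem 1 now gives (2). ■

## Appendix E: Proof of Theorem 5

The lower bound is (2). For the upper bound, write the initial snapshot as $g_E$. We first shrink its cells and then fade them out.

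For $0<\varepsilon\le1$, the map $\Phi^\varepsilon(v)=\Phi(a+(v-a)/\varepsilon)$ defines a cell on $a+\varepsilon(K-a)$. Let $g_E^\varepsilon$ be the associated snapshot. It lies in the required class and depends continuously on $\varepsilon$ in $\|\cdot\|_\sigma$. By Lemma 4,
$$\|S_{g_E^\varepsilon}\|_{\lambda^2}\le L:=1+4\sqrt m\,\lambda^{4p-2}.$$

Let $T$ be the least odd integer with $T\ge2\sigma^{p-1}/\delta$, and put $\varepsilon=1/(2T)$. Move from $g_E$ to $g_E^\varepsilon$ along the path just described, arriving by time $-2p$. Use steps that are at most $\delta$ and small enough for Lemma 2(i) with the weights $\lambda<\lambda^2$. Hold $g_E^\varepsilon$ until time $0$, and then put
$$g_t=\max(0,1-t/T)\,g_E^\varepsilon,\qquad t\ge0.$$
By Lemma 4 the rate is at most $\delta$. For $t\le0$, causality and Lemma 2(i) give $|x(t)|\le2L\|w\|_{\lambda,t}$.

For $t>0$ we repeat the argument of Appendix B, with $y(t)=g_t(x^{t-1})$. If $y(t)\ne0$, then $g_E^\varepsilon$ has a trigger $s\in[t-p,t-1]$, of some level $k$. All scalar entries of its block have modulus within $4^k/(4T)$ of $\frac52\,4^k$. Some corresponding entry of $y$ has modulus $(i/T)4^l$, with integers $l$ and $0\le i\le T$. Now
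$$\Big|\frac iT\,4^{l-k}-\frac52\Big|\ge\frac1{2T}.$$
For $l\ge k$ this holds because $5T$ is odd, and for $l<k$ it is immediate. Thus (7) holds with $4^k/(4T)$ in place of $4^k$, and
$$|x(t)|\le\big(1+16\sqrt m\,T\lambda^{2p-1}\big)\|w\|_{\lambda,t}.$$
Since $T\le2+2\sigma^{p-1}/\delta$ and $\lambda\le\sigma$, the theorem follows. ■

## Appendix F: Proof of Corollary 1

The function $1/P$ has an absolutely convergent Laurent series on the unit circle. Truncate it and multiply by a high power of $z$. This gives a real polynomial $W$ and a multiple $M$ of three such that
$$P(z)W(z)=z^{M+1}+\sum_{j\ge1}\epsilon_jz^j,\qquad\sum_j|\epsilon_j|<\tfrac1{10}.$$
Let $q^\alpha$ be the controller $u=W\zeta$ with $\zeta(t)=f_\alpha(x^t)$, where $f_\alpha$ is built from a cell of type I. The resulting loop snapshot is $\hat f_\alpha+\rho_\alpha$, where
$$\hat f_\alpha(x^{t-1})=f_\alpha(x^{t-1-M}),\qquad\|\rho_\alpha\|_\lambda\le2\lambda^2\sum_j\lambda^{j-1}|\epsilon_j|.$$

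Consider the delayed loop $\hat f_\alpha$. Its output $y$ consists of disjoint blocks in the sets $4^l\partial B$, with zeros between them. Since $B=[-4,0]\times[0,4]^2$, the output can be negative only at the first sample of a block.

At a trigger $s$ of level $k$ we have $x(s-2)\le-2\cdot4^k$. If $y(s-2)\ge0$, then $|w(s-2)|\ge2\cdot4^k$. Otherwise $(y(s-2),y(s-1),y(s))$ is an output block and has an entry in $Z$. In both cases (7) holds, and therefore $\|S_{\hat f_\alpha}\|_\lambda\le5\lambda^{M+5}$.

For $\lambda$ near $1$, Lemma 1 now shows that $\hat f_\alpha+\rho_\alpha$ is stabilizing and linked to $\hat f_\alpha$. As three divides $M$, we have $R_{\hat f_\alpha}=R_{f_\alpha}$. By Lemma 7, the loop snapshots for different $\alpha$ are not linked.

A schedule produces the snapshots
$$g_t(\xi)=\sum_{j\ge1}b_j\,q_{t-j}(\xi_{j-1},\xi_j,\dots).$$
Only finitely many controllers occur, so $g_t\in\mathcal L_1$. These snapshots form a transfer between the two loop snapshots, with rate at most $\|P\|\delta$. Theorem 1(b) completes the proof. ■
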